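\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\begin{document}
\title{Integrality Gaps and Hardness for Inventory Routing with Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Jiao and Ravi introduced the Star Inventory Routing Problem with Facility
Location (SIRPFL) and rounded time-indexed LPs for its three variants within
factors $12$, $24$ and $48$. We determine how far their approach can go, under
their assumption of monotone holding costs. Let $\gamma_\alpha$ be the root of
$\gamma=\alpha(1+2e^{-\gamma})$. The integrality gap is exactly
$\gamma_1\approx1.463$ for the uncapacitated variant and exactly
$\gamma_2\approx2.373$ for the capacitated splittable variant. The second lower
bound survives all valid inequalities that involve only one depot, only totals
over the depots, or only the opening variables and fewer than a quarter of the
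days.

Their algorithms deliver each demand on the last visit before it is due. For
unsplittable demands, the worst-case ratio between the best such plan and the LP
is exactly $\gamma_3\approx3.236$. For polynomial-time algorithms that output
such plans, whatever relaxation they use, the approximation threshold is
$\gamma_2$ with splittable demands and about $2.968$ with unsplittable demands,
unless $\mathrm{NP}=\mathrm{RP}$. Finally, we answer their open question: the
splittable single-client problem is strongly NP-hard, even with unit demands and
capacity $3$.
\keywords{Inventory Routing \and Facility Location \and Integrality Gap.}
\end{abstract}

\section{Introduction}
We study the limits of LP rounding for a supplier who must both place depots and
schedule deliveries. The two decisions interact. A client near a depot can be
visited often and holds little stock, while a distant client is better served by
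a few large deliveries. Jiao and Ravi~\cite{JR19} modeled this trade-off with
direct trips from depots to clients. They gave LP relaxations that assign every
demand to a day and a depot, and rounded them within constant factors. They
suggested that the factors could be lowered, and asked whether the splittable
single-client case is NP-hard.

Byrka and Lewandowski~\cite{BL20} obtained better ratios by a reduction that
bypasses the SIRPFL relaxations. This left the strength of those relaxations
undetermined. The main difficulty in analyzing them is that different demands of
one client may use different depots, so a fractional solution need not be a
mixture of complete schedules.

\subsection{Problem Definitions}
An instance of \emph{SIRPFL} has a set $V$ of sites with a metric $w$, opening
costs $f_u$, and days $1,\dots,T$. A demand point $(v,t)$ asks for $d^v_t>0$
units at client $v$ by day $t$. Delivering a unit of it on day $s\le t$ costs
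$h^v_{s,t}\ge0$, and we write $H^v_{s,t}=d^v_th^v_{s,t}$. Throughout, as
in~\cite{JR19}, holding costs are \emph{monotone}: $h^v_{s,t}$ is nonincreasing
in $s$. A \emph{plan} opens depots at some sites and delivers all demands by
trips. A trip from an open depot $u$ to a client $v$ costs $w_{uv}$. We minimize
the sum of opening, routing and holding costs.

In the \emph{Uncapacitated} variant a trip carries any amount. In the
\emph{Capacitated} variants it carries at most $U$ units, and $d^v_t\le U$. A
demand may be divided among trips and days in the \emph{Splittable} variant, but
not in the \emph{Unsplittable} one. The \emph{Inventory Access Problem (IAP)} is
the case of one open depot and one client.

A \emph{last-visit plan} delivers each demand $(v,t)$ entirely on the last day
$s\le t$ on which $v$ is visited. It may make several trips on that day. The
algorithms of~\cite{JR19} output last-visit plans, and so do the capacitated
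algorithms of~\cite{BL20}.

\subsection{Contributions}
For $\alpha\ge1$, let $\gamma_\alpha$ be the unique root of
$\gamma=\alpha(1+2e^{-\gamma})$. It is continuous and increasing in $\alpha$.
Let $a_1=1$, $a_{i+1}=a_i(a_i+1)$, and $\pi_\infty=\sum_i1/a_i\approx1.691$.

\begin{enumerate}
\item We find the exact integrality gaps of the relaxations of~\cite{JR19} for
Uncapacitated and Capacitated Splittable SIRPFL. The key fact is that lot-sizing
has optimal dual prices that are each monotone in the trip cost.
\item We give an example showing that the splittable gap is unchanged by three
large families of cuts.
\item We find the exact limits of last-visit plans in the capacitated variants,
both against the LP and against the optimum. The table summarizes the bounds.
Its last column concerns polynomial-time algorithms and assumes
$\mathrm{NP}\ne\mathrm{RP}$.

\begin{center}
\begin{tabular}{l|c|c|c|c}
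 & \cite{JR19} & integrality & last-visit & last-visit\\
 & & gap & vs.\ LP & vs.\ optimum\\ \hline
Uncapacitated & 12 & $\gamma_1\approx1.463$ & $\gamma_1$ & \\ \hline
Splittable & 24 & $\gamma_2\approx2.373$ & $\gamma_2$ & $\gamma_2$\\ \hline
Unsplittable & 48 & in $[\gamma_2,\gamma_3]$ & $\gamma_3\approx3.236$ &
$\gamma_{1+\pi_\infty}\approx2.968$
\end{tabular}
\end{center}

\item We prove that Capacitated Splittable IAP is strongly NP-hard.
\end{enumerate}

Section~\ref{s:rel} discusses earlier work. Section~\ref{s:uncap} treats the
uncapacitated variant and sets up the lower-bound instances.
Section~\ref{s:split} treats the splittable variant, Section~\ref{s:last}
last-visit plans, and Section~\ref{s:iap} NP-hardness.

\section{Related Work}\label{s:rel}
{\bf UFL:} For metric uncapacitated facility location, Guha and
Khuller~\cite{GK99} gave the lower bound $\gamma_1$. Our lower bounds place
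demand patterns on their instances. Byrka and Aardal~\cite{BA10} obtained opening
factor $\gamma$ and connection factor $1+2e^{-\gamma}$ for $\gamma\ge1.6774$ by
scaling the rounding of Chudak and Shmoys~\cite{CS03}. Hajiaghayi, Mahdian and
Mirrokni~\cite{HMM26}, building on~\cite{OAI26}, show that the standard LP has
gap exactly $\gamma_1$. We use an inequality from their preprint for the upper
bound in Theorem~\ref{t:uncap}, and nowhere else.

{\bf SIRPFL:} The best published ratios we know of are $1.488$, $3.236$ and
$6.029$ for the uncapacitated, splittable and unsplittable
variants~\cite{BL20}. We take two ideas from that paper: a client's cost is
concave in its distance to a depot, and concave costs decompose into penalties.

{\bf Lot-sizing:} Dual solutions built from the optimal costs of initial segments
of the horizon are classical~\cite{WHK92}. Levi, Roundy and Shmoys~\cite{LRS06}
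proved that the single-item LP is exact for monotone holding costs. Our exchange
argument resembles the one for Monge shortest paths~\cite{AST94}. Levi, Lodi and
Sviridenko~\cite{LLS08} proved strong NP-hardness and gave a flow-cover
relaxation for multi-item capacitated lot-sizing. Their ordering costs depend on
the day, whereas IAP has a single trip cost.

{\bf Bin packing:} The constant $\pi_\infty$ and the item sizes that attain it
appear in the analysis of harmonic packing~\cite{LL85}. We use Epstein's weight
bound for First Fit Decreasing~\cite{E19}.

\section{Uncapacitated SIRPFL}\label{s:uncap}
The relaxation of~\cite{JR19} has four kinds of nonnegative variables. Variable
$z_u$ opens site $u$, and $y^{uv}_s$ counts trips from depot $u$ to client $v$ on
day $s$. Variable $x^v_{s,t}$ is the fraction of $(v,t)$ delivered on day
$s\le t$, and $y^{uv}_{st}$ is the part of it that comes from $u$.
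\begin{align}
\min\quad &\sum_uf_uz_u+\sum_{u,v,s}w_{uv}y^{uv}_s
 +\sum_{(v,t),s}H^v_{s,t}x^v_{s,t}\nonumber\\
\text{s.t.}\quad
&\textstyle\sum_sx^v_{s,t}\ge1,\qquad\sum_uy^{uv}_{st}\ge x^v_{s,t},
 \label{c:serve}\\
&\textstyle z_u\ge\sum_sy^{uv}_{st},\qquad y^{uv}_s\ge y^{uv}_{st},
 \label{c:link}\\
&z_u\ge y^{uv}_s.\label{c:extra}
\end{align}
Their uncapacitated LP also requires that a client's demands be served in order.
Our upper bounds use neither that requirement nor~\eqref{c:extra}, and our
uncapacitated example satisfies both.

Fix a feasible solution. Let $f(z)$ be its opening cost, and let $r_v$ and $h_v$
be the routing and holding costs of client $v$. Write $|z|=\sum_uz_u$, so that
$|z|\ge1$. Let $\bar z_{uv}$ be the \emph{nearest assignment}: it fills the sites
in order of distance from $v$, subject to $\bar z_{uv}\le z_u$ and
$\sum_u\bar z_{uv}=1$. Capping $z$ at $1$ does not change it, so we assume
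$z\le1$ when rounding.

\subsection{Monotone Prices}
Fix a client and drop it from the notation. Let $G_\rho(t)$ be the least cost of
serving the demands due by day $t$ with uncapacitated trips of cost $\rho$, where
$G_\rho(0)=0$. Put $g(\rho)=G_\rho(T)$. The \emph{price} of a demand day $t$ is
\[b_t(\rho)=G_\rho(t)-G_\rho(t-1).\]
The prices sum to $g(\rho)$. Below, $t$ and $t'$ range over demand days.

\begin{lemma}\label{l:feas}
For every day $s$, $\sum_{t\ge s}(b_t(\rho)-H_{s,t})^+\le\rho$.
\end{lemma}
\begin{proof}
Define numbers $\hat b_t$ in increasing order of $t$ by
\[\hat b_t=\min_{s\le t}\bigl(H_{s,t}+\sigma_s(t)\bigr),\qquad
\sigma_s(t)=\rho-\sum_{s\le t'<t}(\hat b_{t'}-H_{s,t'})^+ .\]
Each step keeps all slacks $\sigma_s$ nonnegative, so $\hat b$ satisfies the
claimed inequalities. Summing them over the visits of a schedule gives
$\sum_{t'\le t}\hat b_{t'}\le G_\rho(t)$. We prove equality by induction on $t$,
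which gives $\hat b=b(\rho)$.

If $s$ attains the minimum for $t$, then $\hat b_t\ge H_{s,t}$ and the slack of
$s$ is zero from then on. Let $s$ be the latest such day. We claim that
$\hat b_{t'}\ge H_{s,t'}$ for all $t'\in[s,t]$. Suppose this fails for some
$t'<t$, and let $s'$ attain the minimum for $t'$. Then
$H_{s',t'}\le\hat b_{t'}<H_{s,t'}$, so $s'>s$. Moreover $\sigma_{s'}(t)=0$ and
$H_{s',t}\le H_{s,t}\le\hat b_t$. Thus $s'$ also attains the minimum for $t$,
contradicting the choice of $s$.

Hence $\sum_{s\le t'\le t}\hat b_{t'}=\rho+\sum_{s\le t'\le t}H_{s,t'}$, the cost
of serving these demands on day $s$. By induction the earlier terms sum to
$G_\rho(s-1)$. The total is the cost of a schedule, so it is at least
$G_\rho(t)$.\qed
\end{proof}

\begin{lemma}\label{l:mono}
Each price $b_t(\rho)$ is nondecreasing in $\rho$.
\end{lemma}
\begin{proof}
Let $\rho<\rho'$. We must show that
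\[G_\rho(t)+G_{\rho'}(t-1)\le G_{\rho'}(t)+G_\rho(t-1).\]
Let $X,Y\subseteq[1,t]$ be sets of visit days that attain $G_{\rho'}(t)$ and
$G_\rho(t-1)$. If $|X|\ge|Y|$, use the same two sets on the left, since
$\rho|X|+\rho'|Y|\le\rho'|X|+\rho|Y|$.

Otherwise, let $N_X(s)=|X\cap[s,t]|$. The functions $\max(N_X,N_Y)$ and
$\min(N_X,N_Y)$ drop by $0$ or $1$ each day and vanish at $t+1$. So they equal
$N_{X'}$ and $N_{Y'}$ for some sets $X'$ and $Y'$. We use $X'$ for $G_\rho(t)$
and $Y'$ for $G_{\rho'}(t-1)$. Since $|X'|=|Y|$ and $|Y'|=|X|$, the total trip
cost is unchanged.

For any interval $I$, the numbers $|X'\cap I|$ and $|Y'\cap I|$ have the same sum
as $|X\cap I|$ and $|Y\cap I|$, and each is at least the smaller of those two.
So no more of the new sets miss $I$ than of the old sets. In particular, both new
sets meet $[1,t']$ for every $t'<t$. The holding cost of $t'$ under such a visit
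set $Z$ is
\[H_{t',t'}+\sum_{s=2}^{t'}(H_{s-1,t'}-H_{s,t'})\,
\mathbf 1\bigl[Z\cap[s,t']=\emptyset\bigr].\]
The coefficients are nonnegative, so the combined holding cost of each $t'<t$
does not increase. Finally, the last visit in $X'$ is no earlier than the last
visit in $X$, so the holding cost of $t$ does not increase either.\qed
\end{proof}

It follows that the LP gains nothing by sending different demands of a client to
different depots. Write $g_v$ for the function $g$ of client $v$.

\begin{proposition}\label{p:proj}
For every client $v$, $r_v+h_v\ge\sum_u\bar z_{uv}\,g_v(w_{uv})$.
\end{proposition}
\begin{proof}
Lower the variables $x^v_{s,t}$ and $y^{uv}_{st}$ until~\eqref{c:serve} holds
with equality. By Lemma~\ref{l:feas} and~\eqref{c:link},
$w_{uv}y^{uv}_s\ge\sum_{t\ge s}(b_t(w_{uv})-H^v_{s,t})y^{uv}_{st}$. Summing over
$u$ and $s$ gives
\[r_v+h_v\ge\sum_t\sum_ub_t(w_{uv})\sum_sy^{uv}_{st}.\]
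For fixed $t$, the weights $\sum_sy^{uv}_{st}$ are at most $z_u$ and sum to $1$.
By Lemma~\ref{l:mono}, the nearest assignment minimizes the sum over $u$ among
all such weights. So the right side is at least
$\sum_u\bar z_{uv}\sum_tb_t(w_{uv})$.\qed
\end{proof}

\subsection{Opening Depots}
A \emph{cost curve} is a nonnegative, nondecreasing, concave, piecewise linear
function on $[0,\infty)$. Each $g_v$ is one, since it is a minimum of finitely
many affine functions with nonnegative coefficients. Given cost curves $c_v$, put
\[C=\sum_{u,v}\bar z_{uv}\,c_v(w_{uv}).\]
Let $w(v,F)$ be the distance from $v$ to a set $F$ of sites.

We recall the potential of~\cite{HMM26}. The function
$A(\theta)=1+2\int_0^1(1-e^{-s\theta})\,ds$ is increasing and concave, with
$A(0)=1$ and $A(1)=1+2/e$. For a client $v$, a vector $\xi\ge0$ with
$|\xi|\le1$, and a number $\eta\ge0$, put $D_v(\xi)=\sum_u\xi_uw_{uv}$ and
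\[\phi^v_\theta(\xi,\eta)=\bigl(A(\theta)+A'(\theta)(|\xi|-\theta)\bigr)D_v(\xi)
+(1-|\xi|)\eta .\]

\begin{lemma}[{\cite[Section 3.2 and Corollary 3.6, with $\delta=0$]{HMM26}}]
\label{l:hmm}
Let $z\in[0,1]^V$ with $|z|\ge1$, and let $\theta\in[0,1]$. There are a number
$K$ and numbers $q_{ou}\in[0,1]$, for $o,u$ in the support of $z$, with
$q_{uu}=1$ and $\sum_oz_oq_{ou}=1$, such that the following holds. For all
$v,\xi,\eta$ as above with $\xi\le z$, there are vectors $\xi^o$ with
$0\le\xi^o_u\le(1-q_{ou})\xi_u$ and
\[\sum_oz_o\bigl[\phi^v_\theta(\xi^o,\min\{\eta,w_{ov}\})
-\phi^v_\theta(\xi,\eta)\bigr]\le K(|\xi|-\theta)D_v(\xi).\]
\end{lemma}

Their rounding handles cost curves once we change its initial state.

\begin{proposition}\label{p:round}
For all cost curves $c_v$ and every $\gamma\ge1$, there is a random nonempty set
$F$ with $\mathbb E\sum_{u\in F}f_u\le\gamma f(z)$ and
$\mathbb E\sum_vc_v(w(v,F))\le(1+2e^{-\gamma})C$.
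\end{proposition}
\begin{proof}
First let $\gamma=1$. Up to the diameter of $V$, write
$c_v(\rho)=c_v(0)+\sum_jm_j\min\{\rho,p_j\}$ with $m_j\ge0$. Regard each term $j$
as a client at $v$. Start it with $\eta_j=p_j$, and with $\xi^j$ equal to the
nearest assignment restricted to sites at distance less than $p_j$. Then
$D_j(\xi^j)+(1-|\xi^j|)\eta_j=\sum_u\bar z_{uv}\min\{w_{uv},p_j\}$.

Let $\Phi=\min_\theta\sum_jm_j\phi^j_\theta(\xi^j,\eta_j)$, summing over the terms
of all clients. Since $A$ is concave, the minimum is attained at the mean
$\theta^*$ of the $|\xi^j|$ with weights $m_jD_j(\xi^j)$. (Any value will do if
all weights vanish.) Thus
\[\Phi=\sum_jm_j\bigl[A(\theta^*)D_j(\xi^j)+(1-|\xi^j|)\eta_j\bigr],\]
and initially $\Phi+\sum_vc_v(0)\le(1+2/e)C$.

While $|z|\ge1$, apply Lemma~\ref{l:hmm} with $\theta^*$ and open one site $o$,
chosen with probability $z_o/|z|$. Replace each $z_u$ by $(1-q_{ou})z_u$, and
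update $\xi^j$ and $\eta_j$ as in the lemma. This removes $o$ from the support of
$z$. The right sides in the lemma, weighted by $m_j$, sum to zero, so
$\mathbb E\Phi$ does not increase. The expected cost of the opened site equals
the expected decrease of $f(z)$.

Once $|z|<1$, open at most one more site, choosing $u$ with probability $z_u$.
Before this step, $\eta_j$ is the minimum of $p_j$ and the distance to the open
sites. Since $\xi^j\le z$, term $j$ has expected cost at most
$m_j[D_j(\xi^j)+(1-|\xi^j|)\eta_j]$. These costs sum to at most $\Phi$, which
settles $\gamma=1$.

For $\gamma>1$ we use the standard augmentation~\cite{GK99,HMM26}. With the
original $z$, give each site $u$ an independent exponential clock of rate $z_u$,
and open it if the clock rings by time $\gamma-1$. This adds at most
$(\gamma-1)f(z)$ in expectation. Let $\Lambda(\tau)$ be the expected value of
$\sum_vc_v(w(v,F))$ at time $\tau$. Since $z_u\ge\bar z_{uv}$,
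\[\Lambda'=-\sum_{u,v}z_u\,\mathbb E\bigl(c_v(w(v,F))-c_v(w_{uv})\bigr)^+
\le C-\Lambda .\]
Hence $\Lambda(\gamma-1)-C\le e^{-(\gamma-1)}(2/e)C=2e^{-\gamma}C$.\qed
\end{proof}

\subsection{Lower-Bound Instances}\label{s:net}
All our lower bounds for SIRPFL use the following network. Fix $\alpha\ge1$ and a
number $p>0$ of trips. Put $\gamma=\gamma_\alpha$, $\mu=2\alpha e^{-\gamma}$ and
$B=\gamma(1+\mu)/\mu$. Take a set system on $N$ elements and an integer $k$, and
put
\[L=\gamma(1+\mu)pN.\]
Create a \emph{hub} of opening cost $\mu pN/k$ for each set, and a client site of
opening cost $L$ for each element. Join a client to a hub by an edge of length
$1$ if the set contains the element, and call the two \emph{adjacent}. Otherwise
join them by an edge of length $3$. In the shortest-path metric, these lengths
are the client--hub distances. Irrational costs may be replaced by arbitrarily
close rational ones.

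The system is \emph{$\delta$-spread} if any $j\le Bk$ sets leave at least
$(e^{-j/k}-\delta)N$ elements uncovered.

\begin{lemma}\label{l:net}
If the system is $\delta$-spread, then every plan that makes at least $\alpha p$
trips to each client costs at least $L-2\alpha\delta pN$.
\end{lemma}
\begin{proof}
Opening a client site or more than $Bk$ hubs costs at least $L$. A plan that
opens only $\beta k$ hubs, with $\beta\le B$, costs at least
\[pN\bigl[\mu\beta+\alpha(1+2e^{-\beta})-2\alpha\delta\bigr].\]
The convex function $\mu\beta+\alpha(1+2e^{-\beta})$ has derivative zero at
$\beta=\gamma$, where its value is $\mu\gamma+\gamma$.\qed
\end{proof}

The \emph{complete system} has $k^2$ hubs and, for every $k$ of them, one client
adjacent to exactly those. Any $\beta k\le Bk$ hubs leave uncovered a fraction
\[\prod_{i=0}^{k-1}\Bigl(1-\frac{\beta k}{k^2-i}\Bigr)
\ge\Bigl(1-\frac{\beta}{k-1}\Bigr)^k\]
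of the clients, provided $k>B+1$. The right side tends to $e^{-\beta}$ uniformly
on $[0,B]$. So for every $\delta>0$ the system is $\delta$-spread when $k$ is
large.

Setting $z_u=1/k$ on the hubs costs $\mu pN$. Suppose each client has a
fractional schedule with $p$ trips in total, at most one per day, and no holding
cost. Dividing it equally among the $k$ adjacent hubs gives an LP solution of
cost
\begin{equation}\label{e:frac}
(1+\mu)pN=L/\gamma .
\end{equation}

\begin{theorem}\label{t:uncap}
The integrality gap for Uncapacitated SIRPFL is exactly $\gamma_1$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{p:round} with $c_v=g_v$ and $\gamma=\gamma_1$, and give
each client an optimal schedule from its nearest open depot. This schedule can be
taken to be last-visit. By Proposition~\ref{p:proj}, the expected cost is at most
$\gamma_1$ times the LP cost. The lower bound is that of~\cite{GK99}: use the
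complete system with $T=1$ and $\alpha=p=1$, and compare Lemma~\ref{l:net}
with~\eqref{e:frac}.\qed
\end{proof}

\section{Capacitated Splittable SIRPFL}\label{s:split}
The capacitated LP of~\cite{JR19} consists
of~\eqref{c:serve}--\eqref{c:extra} and
\begin{equation}\label{c:cap}
y^{uv}_s\ge\sum_{t\ge s}\frac{d^v_t}{U}\,y^{uv}_{st}
\qquad\text{for all }u,v,s.
\end{equation}
It also lists an aggregated capacity constraint, which follows from these. The
same LP underlies their bound for the unsplittable variant.

\subsection{Upper Bound}
For large $\gamma$, the scaled Chudak--Shmoys rounding~\cite{CS03,BA10} gives the
guarantee of Proposition~\ref{p:round} directly and in polynomial time. Let
$\zeta_v(\rho)$ be the total $z$-value within distance $\rho$ of $v$, capped at
$1$. Let $\rho_v$ be the least $\rho$ with $\zeta_v(\rho)\ge1/\gamma$.

\begin{algorithm}
\caption{Depot openings for $\gamma\ge\gamma_2$}\label{a:cs}
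\begin{algorithmic}[1]
\State Give site $u$ mass $\gamma z_u$. Split sites into copies of mass at most
$1$, so that each client $v$ has a bundle of copies of total mass $1$ within
distance $\rho_v$.
\State In order of increasing $\rho_v$, keep each bundle that is disjoint from
those already kept.
\State Independently for each kept bundle, open one copy, chosen according to
mass.
\State Open each copy outside the kept bundles independently, with probability
equal to its mass.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:cs}
For $\gamma\ge\gamma_2$, the set $F$ opened by Algorithm~\ref{a:cs} satisfies
both bounds of Proposition~\ref{p:round}.
\end{proposition}
\begin{proof}
The bound on the opening cost is immediate. The bundle of $v$ meets a kept bundle
of no larger radius, so $w(v,F)\le3\rho_v$. By independence,
$\Pr[w(v,F)>\rho]\le e^{-\gamma\zeta_v(\rho)}$. Also
$\sum_u\bar z_{uv}c_v(w_{uv})=c_v(0)+\int_0^\infty(1-\zeta_v)c_v'\,d\rho$. Put
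$\lambda=1+2e^{-\gamma}$ and $\psi(\zeta)=e^{-\gamma\zeta}-\lambda(1-\zeta)$.
Then
\[\mathbb E\,c_v(w(v,F))-\lambda\sum_u\bar z_{uv}c_v(w_{uv})
\le\int_0^{3\rho_v}\psi(\zeta_v(\rho))\,c_v'(\rho)\,d\rho .\]
The function $\psi$ is convex, with $\psi(0)=-2e^{-\gamma}$ and
$\psi(1)=e^{-\gamma}$. Since $\lambda/\gamma\le1/2$, we also have
$\psi(1/\gamma)=1/e+\lambda/\gamma-\lambda\le\psi(0)$. So the integral is at most
\[-2e^{-\gamma}\bigl(c_v(\rho_v)-c_v(0)\bigr)
+e^{-\gamma}\bigl(c_v(3\rho_v)-c_v(\rho_v)\bigr),\]
which is nonpositive because $c_v$ is concave.\qed
\end{proof}

\begin{proposition}\label{p:upper}
Every solution of the capacitated LP can be rounded to a last-visit plan whose
expected cost is at most $\gamma_2$ times the LP cost for splittable demands, and
at most $\gamma_3$ times the LP cost for unsplittable demands.
\end{proposition}
\begin{proof}
Let $\kappa=1$ in the splittable case and $\kappa=2$ otherwise. Demands of total
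size $qU$ fit in at most $1+\kappa q$ trips. (For $\kappa=2$, First Fit leaves at
most one trip half empty or emptier.) Let $Q_v=\sum_td^v_t/U$. Using the optimal
uncapacitated visit days, a client at distance $\rho$ has a last-visit schedule
of cost at most
\[c_v(\rho)=g_v(\rho)+\kappa Q_v\rho,\]
and this is a cost curve. By~\eqref{c:cap}, \eqref{c:serve} and~\eqref{c:link},
\[r_v\ge\sum_t\frac{d^v_t}{U}\sum_uw_{uv}\sum_sy^{uv}_{st}
\ge Q_v\sum_u\bar z_{uv}w_{uv}.\]
With Proposition~\ref{p:proj}, this gives $C\le(1+\kappa)\sum_v(r_v+h_v)$. Now
apply Proposition~\ref{p:cs} with $\gamma=\gamma_{1+\kappa}$.\qed
\end{proof}

\subsection{A Matching Example}
A linear inequality is \emph{valid} if the vector $(x,y,z)$ of every plan
satisfies it. Call it \emph{local} if it involves only one of the following
groups of quantities.
\begin{enumerate}
\item[(a)] For one site $u$, the variables $z_u$, $y^{uv}_s$ and $y^{uv}_{st}$,
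over all clients and days.
\item[(b)] The variables $x^v_{s,t}$ and the totals $\sum_uy^{uv}_s$, over all
clients and days.
\item[(c)] All of $z$, and all variables whose delivery day $s$ lies in a set $S$
with $|S|<T/4$.
\end{enumerate}
For example, type (b) contains every valid inequality of a client's own
lot-sizing problem, including rounded capacity inequalities.

In the example, every client needs one unit more than a vehicle holds. The LP
sends one full vehicle from the hubs. It supplies the last unit, and a whole
second trip, from a depot that is barely open at the client's own site.

Use the complete system with $\alpha=2$ and $p=1$. Let $n=U+1$ and $T=2U+1$. Each
client has a unit demand due on each of the $n$ days $n,\dots,T$, and all holding
costs are zero. Call days $1,\dots,n$ \emph{early}. For each client $v$, adjacent
hub $u$, early day $s$ and demand day $t$, set $x^v_{s,t}=1/n$ and
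\begin{equation}\label{e:point}
z_u=\frac1k,\quad y^{uv}_s=\frac1{kn},\quad y^{uv}_{st}=\frac{U}{kn^2},\qquad
z_v=y^{vv}_s=\frac1n,\quad y^{vv}_{st}=\frac1{n^2}.
\end{equation}
All other variables are zero. Substitution
verifies~\eqref{c:serve}--\eqref{c:extra} and~\eqref{c:cap}. The cost is
$(1+\mu)N+NL/n$.

\begin{proposition}\label{p:local}
The point~\eqref{e:point} satisfies every local valid inequality.
\end{proposition}
\begin{proof}
For each group, we give a random plan in which the quantities of that group have
the expectations prescribed by~\eqref{e:point}. A \emph{full trip} carries a
uniformly random set of $U$ of the client's $n$ demands. A client \emph{serves
itself} by opening its own site and delivering one demand on each early day, in
uniformly random order. Doing so with probability $1/n$ gives the prescribed
values of $z_v$, $y^{vv}_s$ and $y^{vv}_{st}$.

(a) If $u$ is a hub, open it with probability $1/k$. When open, it sends each
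adjacent client one full trip on a uniformly random early day. If $u$ is a
client, it serves itself with probability $1/n$. In either case, all remaining
demand is supplied from other sites.

(b) For each client, choose a uniformly random ordered pair of distinct early
days. Deliver $U$ demands on the first and one on the second. Each early day then
receives a given demand with probability $1/n$ and a trip with probability $2/n$.
This agrees with $\sum_uy^{uv}_s=k\cdot\frac1{kn}+\frac1n$.

(c) Here $|S|\le U/2$. Our plan uses only early days, so we may assume that all
days of $S$ are early. Open a uniformly random set of $k$ hubs. A given client
then has an open adjacent hub with probability $q\ge1-(1-1/k)^k>1/2$.

Independently, each client serves itself with probability $1/n$. Otherwise, if it
has open adjacent hubs, it picks one uniformly and receives from it at most one
full trip during $S$. Each day of $S$ is chosen for this trip with probability
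$1/(Uq)$, which is possible because $|S|\le Uq$. All remaining demand is
delivered from an open hub on an early day outside $S$.

By symmetry, the probability of a trip from a given adjacent hub on a given day
of $S$ is
\[\frac Un\cdot\frac qk\cdot\frac1{Uq}=\frac1{kn}.\]
That trip carries a given demand with probability $U/n$. So $z$ and the variables
of the days in $S$ have the prescribed expectations.\qed
\end{proof}

\begin{theorem}\label{t:split}
The integrality gap for Capacitated Splittable SIRPFL is exactly $\gamma_2$. It
remains $\gamma_2$ after all local valid inequalities are added. The lower bound
also holds for the unsplittable variant.
\end{theorem}
\begin{proof}
Proposition~\ref{p:upper} gives the upper bound. In the example, each client
needs two trips, so by Lemma~\ref{l:net} every plan costs at least
$L-4\delta N$. The point~\eqref{e:point} costs $L/\gamma_2+NL/n$, and $L$ does not
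depend on $U$. Let $U\to\infty$, and then let $k\to\infty$ so that $\delta\to0$.
None of the plans in Proposition~\ref{p:local} splits a demand, which gives the
last claim.\qed
\end{proof}

\section{Capacitated SIRPFL with Last-Visit Plans}\label{s:last}
One could keep the delivery rule of~\cite{JR19} and replace the LP. We now find
the limit of every algorithm of this kind.

A unit demand is \emph{urgent} if its holding cost is $0$ on its due day and $L$
on all earlier days. Our demand patterns have one demand per day. They begin with
$n$ urgent demands, followed by one or more blocks. A \emph{block} is an urgent
demand followed by \emph{bulk} demands, which have no holding cost.

\begin{lemma}\label{l:pat}
There are patterns with the following properties. Every last-visit schedule that
delivers the urgent demands on their due days makes at least $p'$ trips. Some
schedule with at most one trip per day and no holding cost makes $p$ trips. The
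ratio $p'/p$ can be made arbitrarily close to
\begin{enumerate}
\item[(i)] $2$, for splittable demands;
\item[(ii)] $1+\pi_\infty$, for unsplittable demands;
\item[(iii)] $3$, for unsplittable demands, if the second schedule may be
fractional.
\end{enumerate}
\end{lemma}
\begin{proof}
Such a last-visit schedule makes at least $n$ trips on the first $n$ days. It
visits the first day of each block, so it delivers every bulk demand during that
demand's own block. The second schedule makes one trip per urgent demand and
loads all bulk demands onto the first $n$ trips.

(i) Let $U=n+1$, and use one block with $n$ bulk demands of size $n$. Then
$p=n+1$. The block needs at least $\lceil n^2/(n+1)\rceil=n$ trips, so $p'=2n$.

(ii) Let $U=(r+1)a_{r+1}$, and use $r$ blocks. Block $i$ has $n$ bulk demands of
size $U/(a_i+1)+1$. Since $\sum_{i\le r}1/(a_i+1)=1-1/a_{r+1}$, one bulk demand
from each block and one urgent demand have total size exactly $U$. Hence
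$p=n+r$. A trip holds at most $a_i$ bulk demands of block $i$, so we may take
$p'=n(1+\sum_{i\le r}1/a_i)$. Let $n\to\infty$ and then $r\to\infty$.

(iii) Let $U=6n$, and use one block with $2n-1$ bulk demands of size $3n+1$. No
two of them fit together, so $p'=3n-1$. Fractionally, put $1/n$ of each bulk
demand on each of the first $n$ trips. The load is $1+(2n-1)(3n+1)/n<U$, so
$p=n+1$.\qed
\end{proof}

We use two known results. The first is Feige's hardness of covering~\cite{F98},
in the form given in~\cite{FLT04}. For all constants $B,\delta>0$, given a set
system and an integer $k$, it is NP-hard to distinguish two cases. In one, some
$k$ sets cover all elements. In the other, any $j\le Bk$ sets cover at most a
fraction $1-(1-1/k)^j+\delta$ of the elements. Instances with bounded $k$ can be
solved by enumeration. So, after adjusting $\delta$, we may take the second case
to be that the system is $\delta$-spread.

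The second result~\cite[Section 3]{E19} concerns First Fit Decreasing (FFD).
There is a weight function on item sizes with two properties. FFD packs any item
set of total weight $\omega$ into at most $\omega+1$ bins, and any set that fits
in one bin has weight at most $\pi_\infty$.

\begin{proposition}\label{p:ffd}
For every $\varepsilon>0$, a randomized polynomial-time algorithm finds a
last-visit plan for Capacitated Unsplittable SIRPFL whose expected cost is at
most $\gamma_{1+\pi_\infty}+\varepsilon$ times the optimum.
\end{proposition}
\begin{proof}
Let $c_v(\rho)$ be the least cost, at trip cost $\rho$, of a last-visit schedule
for $v$ that packs each day by FFD. This is a cost curve. It can be evaluated by
a shortest-path computation over consecutive visit days.

Suppose an optimal plan makes $n_v$ trips to $v$, all from its nearest open
depot. Keep its at most $n_v$ visit days, and move each demand to the last visit
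by its due day. The holding cost does not increase. The demands of $v$ have total
weight at most $\pi_\infty n_v$, so FFD uses at most $(1+\pi_\infty)n_v$ trips
over all these days. Thus $c_v$, evaluated at the distance to that depot, is at
most $1+\pi_\infty$ times the cost of $v$ in the optimal plan.

Take a rational
$\gamma\in[\gamma_{1+\pi_\infty},\gamma_{1+\pi_\infty}+\varepsilon]$. Choose $z$
to minimize $f(z)+C/(1+\pi_\infty)$. This is a standard facility location LP, and
its value is at most the optimum. Since
$1+2e^{-\gamma}\le\gamma/(1+\pi_\infty)$, Proposition~\ref{p:cs} finishes the
proof.\qed
\end{proof}

\begin{theorem}\label{t:last}
\begin{enumerate}
\item For unsplittable demands, the supremum of the ratio between the cost of the
best last-visit plan and the value of the capacitated LP is exactly $\gamma_3$.
\item Assume $\mathrm{NP}\ne\mathrm{RP}$, and consider randomized polynomial-time
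algorithms that output last-visit plans. The infimum of their expected
approximation ratios is $\gamma_2$ for Capacitated Splittable SIRPFL and
$\gamma_{1+\pi_\infty}$ for Capacitated Unsplittable SIRPFL.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Propositions~\ref{p:upper} and~\ref{p:ffd}. To turn the
former into an algorithm, solve the LP without~\eqref{c:extra} and use a slightly
larger rational $\gamma$.

For the lower bounds, give every client in the network of Section~\ref{s:net} a
pattern from Lemma~\ref{l:pat}, and set $\alpha=p'/p$. A last-visit plan either
pays $L$ for delivering an urgent demand early, or makes at least $\alpha p$
trips to each client. So on a $\delta$-spread system it costs at least
$L-2\alpha\delta pN$, by Lemma~\ref{l:net}. Pattern (iii) on the complete system,
together with~\eqref{e:frac}, proves the first claim.

For the second claim, fix pattern (i) or (ii) and use the hard covering
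instances. If $k$ sets cover all elements, then opening their hubs gives a plan
of cost $(1+\mu)pN=L/\gamma_\alpha$. Suppose an algorithm has expected ratio
below $\gamma_\alpha$, and take $\delta$ small enough. By Markov's inequality, on
such an instance the algorithm returns a plan of cost less than
$L-2\alpha\delta pN$ with probability bounded away from zero. On a
$\delta$-spread system it never does. Hence $\mathrm{NP}=\mathrm{RP}$. The claim
follows by continuity of $\gamma_\alpha$.\qed
\end{proof}

\section{Capacitated Splittable IAP}\label{s:iap}
We reduce from Exact Cover by 3-Sets~\cite{GJ79}. Its input is a family of
triples over a universe whose size is divisible by $3$. The question is whether
some of the triples partition the universe.

Build an acyclic digraph with one vertex per element. For each triple
$\{e_1,e_2,e_3\}$, add nine vertices $p_i,l_i,m_i$ $(i=1,2,3)$. Add arcs from
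$p_i$ to $l_i$, $m_i$ and $e_i$, and from $m_1$ to $m_2$ and $m_3$. A \emph{fork}
consists of a vertex, its \emph{center}, and two of its out-neighbors.

\begin{lemma}\label{l:fork}
The vertices can be partitioned into forks if and only if there is an exact
cover.
\end{lemma}
\begin{proof}
To cover $l_i$, the vertex $p_i$ must be the center of a fork containing $l_i$
and one of $m_i,e_i$. If $m_1$ is a center, it takes $m_2$ and $m_3$, and the
$p_i$ take all three elements. Otherwise each $m_i$ must be taken by $p_i$, and
the triple covers no element. Both choices are available for every triple, and no
element vertex can be a center.\qed
\end{proof}

Number the vertices $1,\dots,T$ in topological order and regard them as days.
Note that $3$ divides $T$. Let $U=3$, and put a unit demand on every day. Let
$\chi_{s,t}=0$ if $s=t$ or $(s,t)$ is an arc, and let $\chi_{s,t}=1$ otherwise.
With $M=2T^2$, set the trip cost to $W=MT+1$ and the holding costs to
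\[h_{t,t}=0,\qquad h_{s,t}=M-2t-s+\chi_{s,t}\quad(s<t).\]
These costs lie in $[0,M]$. They are monotone, because the term $-s$ absorbs any
change in $\chi$. Put $H^*=\sum_t(M-2t)-MT/3$.

\begin{proposition}\label{p:np}
The optimum is at most $WT/3+H^*$ if and only if the vertices can be partitioned
into forks.
\end{proposition}
\begin{proof}
At least $T/3$ trips are needed, and $T/3$ trips on day $1$ suffice. Since $W$
exceeds the holding cost of any plan, an optimal plan makes exactly $T/3$ trips,
all full.

Consider any such plan. Let it make $n_s$ trips on day $s$ and deliver a fraction
$x_{s,t}$ of demand $t$ on that day. Since $\sum_tx_{s,t}=3n_s$, its holding cost
is
\[\sum_t(M-2t)-\Gamma+\sum_{s\le t}\chi_{s,t}x_{s,t},\qquad\text{where }
\Gamma=\sum_s\bigl[3sn_s+(M-3s)x_{s,s}\bigr].\]
Here $x_{s,s}\le1$, and $x_{s,s}=0$ when $n_s=0$. If two trips share a day, then
$\Gamma\le T^2+M(T/3-1)<MT/3$. Otherwise $\Gamma\le MT/3$, with equality exactly
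when $x_{s,s}=1$ on every visit day.

So the holding cost is at least $H^*$. Equality holds exactly when the trips are
on distinct days, each carries its own day's demand, and all other deliveries
follow arcs. A partition into forks gives such a plan. Conversely, such a plan
fractionally assigns the unvisited days to the visited days along arcs, two units
to each visited day. By the integrality of bipartite flows there is an integral
assignment of this kind, and it is a partition into forks.\qed
\end{proof}

All numbers in the instance are polynomial in $T$. Lemma~\ref{l:fork} and
Proposition~\ref{p:np} therefore give the following result.

\begin{theorem}\label{t:np}
Capacitated Splittable IAP with monotone holding costs is strongly NP-hard, even
when $U=3$ and one unit is due on every day.
\end{theorem}

For integer demands, capacity $3$ is the smallest hard case. Once the trips are
fixed, some optimal delivery is integral. For $U=2$, the problem is thus to
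partition the units into singletons and pairs, each delivered on its earliest due
day. This is a minimum-cost matching problem.

\section{Conclusion}
For rounding the relaxations of~\cite{JR19} to last-visit plans, the best
possible replacements for the factors $12$, $24$ and $48$ are $\gamma_1$,
$\gamma_2$ and $\gamma_3$. The first two are best possible for any rounding. To
beat $\gamma_2$ with capacities, an algorithm needs a stronger lower bound and,
unless $\mathrm{NP}=\mathrm{RP}$, a different delivery rule. Our lower bounds do
not apply to algorithms that change both. We have not determined the integrality
gap of the unsplittable variant under arbitrary rounding. Our results place it
between $\gamma_2$ and $\gamma_3$.

\end{document}
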